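# On Learning Nash Equilibria with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an algorithm find a Nash equilibrium of a game that it has no room to remember? Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant conjectured that algorithms unable to identify the payoff matrices must be slow, essentially regardless of their update rule. We prove a lower bound of this kind, with no complexity assumption. Consider any randomized algorithm that carries $S\ge n$ bits from round to round. In each round it learns the payoff of every strategy, up to an error of $\kappa$ times that strategy's distance from the best payoff. We show that it needs $\exp(\tilde\Omega(\kappa n/\sqrt S))$ rounds to reach a $1/\mathrm{poly}(n)$-Nash equilibrium of an $n\times n$ game, even on time average. For algorithms guided by best responses, the bound $\exp(\tilde\Omega(n/\sqrt S))$ holds with no errors at all. For constant $\kappa$ the memory threshold is tight up to logarithmic factors, since $\tilde O(n^2)$ bits and $2n$ rounds suffice for every game. Zero-sum games need only $\tilde O(n)$ bits and polynomially many rounds. Extending the lower bound to error-free payoff vectors would separate L from NP.

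## 1 Introduction

There are two ways to argue that Nash equilibria are hard to find. One can address all algorithms and rely on a complexity assumption [8, 10], or one can assume nothing and address a restricted class of algorithms. Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant [9] took the second route. They showed that the cumulative distributions of multiplicative weight updates fail to converge in Shapley's game. They offered this as a first step towards a much broader conjecture: an algorithm that keeps and updates mixed strategies, by essentially any rule, cannot efficiently solve bimatrix games unless it is able to identify the matrices.

The conjecture was left informal. We take "unable to identify the matrices" to mean that the algorithm has fewer bits of memory than the matrices have entries. Learning algorithms are of this kind, as they keep a few numbers per strategy. We put no restriction on the update rule or on the time needed to evaluate it.

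Some care is needed with the feedback. An algorithm that receives exact payoff vectors can look up any entry whenever it wishes, and so can simulate any logarithmic-space computation on the game. A superpolynomial lower bound against such algorithms would prove $\mathrm L\ne\mathrm{NP}$ (Section 5). We show that a small *relative* error removes this obstacle. In our main setting the players see the payoffs of all their strategies, but a strategy that trails the best response by $g$ may be misreported by $\kappa g$. Best responses are therefore reported exactly, and the players can still recognize an equilibrium of any accuracy.

Our main result is that in this setting every algorithm with $S\ge n$ bits of memory needs
$$\exp\left(\Omega\left(\frac{\kappa\, n}{\sqrt S\,\log n}\right)\right)$$
rounds to reach an inverse-polynomial approximate equilibrium of an $n\times n$ game. The bound applies both to the players' current distributions and to their cumulative distributions. For near-linear memory and any constant $\kappa$ it is $\exp(\tilde\Omega(\sqrt n))$, and it remains $\exp(n^{\Omega(1)})$ even for $\kappa=n^{-0.49}$. For constant $\kappa$ it is superpolynomial up to $S=n^2/\log^5 n$. If the algorithm looks only at best and nearly best responses, as fictitious play and double oracle methods do, no errors are needed.

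The errors alone do not explain the bound. With the same feedback, $O(n^2\log n)$ bits suffice to solve every game in $2n$ rounds, and $O(n\log n)$ bits suffice to solve every zero-sum game in polynomially many rounds. So general games, unlike zero-sum games, can be solved quickly only with about enough room to write them down.

Earlier unconditional results are of several types. Some give exponential bounds for particular rules, such as the Lemke–Howson algorithm [24] or follow-the-regularized-leader. For the latter, Anagnostides, Panageas, Patris and Sandholm [3] prove a bound of $2^{\Omega(n\log n)}$ for every permutation-invariant regularizer. Others concern oblivious sampling [11] or oblivious rounding of sum-of-squares relaxations [17]. The impossibility theorems of [15, 21] concern stability and limit behavior of continuous dynamics, while the hardness results of [5] use complexity assumptions. Communication bounds do allow arbitrary rules, but cannot exceed the size of the game, so the $n^{2-o(1)}$ bound of Göös and Rubinstein [14] is essentially the limit of that approach. We know of no earlier superpolynomial bound for bimatrix games that leaves the update rule arbitrary.

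Closest in spirit are memory lower bounds for parity learning [22] and for convex problems [7, 19, 26]. In particular, Yu and Blanchard [26] obtain bounds exponential in a power of the dimension for convex feasibility at exponentially small accuracy. At inverse-polynomial accuracy, which is our regime, gradient descent solves those problems in polynomial time with near-linear memory.

The proof hides a pebbling problem in the rows of one payoff matrix, and it borrows several tools. Reversible pebbling is due to Bennett [4], and was connected to PPAD in [1, 6]. Our vector field is a variant of those in [16, 23], and the simulation of gates by a game follows [8, 10]. Using relative errors to conceal a random direction is an idea of Singer and Vondrák [25]. The passage from bits to pebbles follows [2, 12], and the recursion on layers follows Lengauer and Tarjan [18]. The new step is a game of the *same size as the hidden data*, up to a factor depending on the depth of the graph. Its rows can be read only by presenting secrets stored in other rows, and all of its equilibria reveal the last secret.

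## 2 The Model

A game is a pair $R,C\in[-1,1]^{n\times m}$ with $2\le m\le n$. Given mixed strategies $x,y$, the *gap* of row $i$ is $\max_{i'}(Ry)_{i'}-(Ry)_i$, and the gap of a column is defined likewise from $x^TC$. The pair $(x,y)$ is an *$\epsilon$-Nash equilibrium* if each player's expected gap is at most $\epsilon$. A strategy is *competitive* if its gap is at most $m^{-3}$. Logarithms are to base 2.

### 2.1 Learning Environments

An environment for a game is a fixed function that maps each *query* $(x,y)$ to some feedback. We consider three kinds.

**Definition 1.** [Best response setting] *The feedback lists all competitive rows, each with its entire row of $R$, and all competitive columns, each with its entire column of $C$.*

**Definition 2.** [Approximate payoff setting] *For $0\le\kappa\le1/2$, a $\kappa$-accurate environment gives the feedback of Definition 1, and also reports a payoff for every row and every column. Each report differs from the true payoff, $(Ry)_i$ or $(x^TC)_j$, by at most $\kappa$ times the gap of that strategy.*

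**Definition 3.** [Exact payoff setting] *This is the case $\kappa=0$ of Definition 2.*

The errors in Definition 2 are worst-case rather than random. However, they are fixed before play begins, and do not depend on the algorithm or the history.

### 2.2 Learning Algorithms

A deterministic algorithm with *memory $S$* has a state in $\{0,1\}^S$, whose initial value does not depend on the game. In round $t$ it computes from its state a pair of *private distributions* $(x_t,y_t)$ and a query. It then computes its next state from its current state and the feedback. All these maps are arbitrary and may depend on $t$. A randomized algorithm is a distribution over deterministic ones, so random bits are not charged to memory. The *cumulative distributions* are
$$\bar x_t=\frac1t\sum_{s=1}^t x_s,\qquad \bar y_t=\frac1t\sum_{s=1}^t y_s .$$

The update rules of [9], with probabilities stored to $b$ bits, are algorithms with memory $(n+m)b$. In their distribution payoff setting the query is $(x_t,y_t)$. In their stochastic and multi-armed settings it is a pure profile sampled from $(x_t,y_t)$. Our model also lets the two players pool everything they know.

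### 2.3 The games

The hard games are built from a labeled graph with integer parameters $D\ge1$ and $4\le k\le d$. Put $W=2^k$. The nodes are the pairs $(r,a)$, with *level* $r\in\{0,\dots,D\}$ and *name* $a\in\{0,1\}^k$. For $r\ge1$, the node $(r,a)$ has the two *parents*
$$(r-1,\;b\,a_1\cdots a_{k-1}),\qquad b\in\{0,1\}.$$
Each node $v$ has an independent, uniformly random *label* $\ell(v)\in\{0,1\}^d$. The *target* is $v^*=(D,0^k)$.

A *register* consists of $2d$ bits indexed by $[d]\times\{0,1\}$. It *holds* the word $b_1\cdots b_s$, where $0\le s\le d$, if its ones are exactly at $(1,b_1),\dots,(s,b_s)$. The labels enter the game only through two kinds of *tests*. Writing $v=(r,a)$:

- $\mathrm{Check}_r(a,L)$ is true if $L=\ell(v)$.
- $\mathrm{Read}_r(a,L^0,L^1,A)$ is true if $L^0,L^1$ are the labels of the two parents of $v$, and the register $A$ is zero at $(j,1-\ell(v)_j)$ for every $j$. For $r=0$ the arguments $L^0,L^1$ are absent.

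We call $L,L^0,L^1$ *keys*. Each test is a disjunction of $W$ *terms*, one for each name, and each term is a conjunction of literals. Every term will be a single row of the game. The payoffs are given in Section 3.3.

## 3 Approximate Payoff Setting

We begin with two positive results, which hold in all three settings. Both use known algorithms.

**Proposition 1.** *Let $0<\epsilon\le1/2$.*

*(a) An algorithm with memory $O(nm\log(1/\epsilon))$ finds an $\epsilon$-Nash equilibrium of every game within $n+m$ rounds.*

*(b) An algorithm with memory $O(n\log(n/\epsilon))$ finds one, as its cumulative distributions, in every zero-sum game within $O(\epsilon^{-2}\log n)$ rounds.*

*Proof.* For (a) we use the double oracle method [20]. Store every row of $R$ and column of $C$ received so far, rounded to within $\epsilon/2$. After an arbitrary first query, always query an equilibrium of the rounded game restricted to the stored strategies. Either a new strategy is received, or all best responses are already stored. In the latter case the query is an $\epsilon$-Nash equilibrium.

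For (b), the row player runs multiplicative weights against a best-responding column player. The averages form an $\epsilon$-Nash equilibrium after $O(\epsilon^{-2}\log n)$ rounds [13]. The required column of $R=-C$ is part of the feedback. Only the sum of these columns needs to be stored, and each may be rounded to within a small multiple of $\epsilon$. □

The reported payoffs alone would also suffice, at the cost of a factor $O(n)$ in rounds and a small failure probability. Indeed, the largest report equals $f(y)=\max_i(Ry)_i$ and identifies a best response. Extend $f$ homogeneously, and obtain $y'$ by adding independent uniform noise from $[0,\epsilon/m]$ to the coordinates of $y$. Except with probability $O(n^2m\eta/\epsilon^2)$, any two rows whose payoffs against $y'$ are within $2\eta$ agree entrywise within $\epsilon$. The quotients $(f(y'+\eta e_j)-f(y'))/\eta$ then give the row of a best response to $y'$ within $\epsilon$.

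We now state the main theorem.

**Theorem 1.** *There are constants $c,K>0$ with the following property. Let $2\le m\le n\le S$ and $0<\kappa\le 1/2$, and suppose that*
$$\Lambda:=\kappa\sqrt{nm/S}\ \ge\ K\log n .$$
*Then there is a distribution over $n\times m$ games, each with a $\kappa$-accurate environment, on which every algorithm with memory $S$ satisfies the following with probability at least $1-2^{-\Lambda}$. For all $t\le 2^{c\Lambda/\log n}$, neither $(x_t,y_t)$ nor $(\bar x_t,\bar y_t)$ is an $m^{-16}$-Nash equilibrium. All these games have the same matrix $C$.*

The proof has two parts. In Sections 3.1–3.3 we build a game in which every approximate equilibrium reveals $\ell(v^*)$. We start from a path that computes this label, turn the path into a vector field, and turn the field into a game. Each step must have linear size for the quadratic threshold to survive. In Sections 3.4 and 3.5 we show that the feedback discloses a label only to an algorithm that presents it or the labels of both parents. With little memory, this forces exponentially many recomputations.

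### 3.1 A path to the target

Let $N=(4d+1)(D+1)$. We view a vertex of $\{0,1\}^N$ as containing, for each level $r$, two registers $A_r^0,A_r^1$ and a flag bit $f_r$.

**Lemma 1.** *For every labeling there is a simple directed path $\Pi$ along the edges of $\{0,1\}^N$, starting at $0$, in whose last two vertices $A_D^0$ holds $\ell(v^*)$. There is a Boolean circuit with $O(N)$ ordinary gates and $3(D+1)$ tests, wired independently of the labeling, that decides whether a vertex $u$ is on $\Pi$. If it is, the circuit also outputs the indicator vectors of the coordinates in which $u$ differs from its predecessor and from its successor (zero if there is none).*

*Proof.* Put $f_r=0$ for $r>D$, and let $v_r^b=(r,\;b f_{r+1}\cdots f_{r+k-1})$. The parents of $v_r^{f_r}$ are then $v_{r-1}^0$ and $v_{r-1}^1$. For $0\le s\le d$, we say that level $r$ is

- at *stage* $s$ if $A_r^0$ holds the first $s$ letters of $\ell(v_r^0)$, $f_r=0$, and $A_r^1$ is zero;
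- at stage $d+1+s$ if $A_r^0$ holds $\ell(v_r^0)$, $f_r=1$, and $A_r^1$ holds the first $s$ letters of $\ell(v_r^1)$.

A level is *empty* at stage $0$ and *full* at stage $2d+1$. The stages $0,d,d+1$ are *resting*.

Given the flags above level $r$, we define a path $\Pi_r$ on levels $0,\dots,r$, which runs from all empty to all full. Let $\Pi_{-1}$ be a single point. The path $\Pi_r$ does the following:

1. It follows $\Pi_{r-1}$, and then advances level $r$ to stage $d$, one stage at a time.
2. It follows $\Pi_{r-1}$ backwards, and then sets $f_r=1$.
3. It follows $\Pi_{r-1}$ for the new flags, and then advances level $r$ to stage $2d+1$.

Each step changes one bit. By induction, $\Pi_r$ is simple and visits exactly the configurations in which every level is at some stage, and every level at a non-resting stage has only full levels below it. Let $\Pi=\Pi_D$.

To decide membership, the circuit first checks that each level has the format of some stage $s_r$, disregarding which letters are written. It computes $s_r$ in unary. Then, for each $r$:

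- if $s_r\ge d$, it verifies with a Check that $A_r^0$ holds $\ell(v_r^0)$;
- if $s_r$ is not resting, it verifies that all lower stages equal $2d+1$, and applies Read for $v_r^{f_r}$ to $A_r^{f_r}$, with the words in $A_{r-1}^0,A_{r-1}^1$ as keys.

These conditions hold exactly on $\Pi$.

To find the successor or predecessor, we pass a request, *forward* or *backward*, down from level $D$. If $s_r\in\{0,d+1\}$, the request is offered to the lower levels unchanged. If $s_r=d$, it is offered reversed. The lower levels accept a forward request unless they are all full, and a backward request unless they are all empty. If $s_r$ is not resting, or the offer is declined, level $r$ itself moves one stage in the direction requested of it.

The bit that changes is evident from $u$, except when a new letter is written. In that case the lower levels are full, so one more Read, with the letter $0$ appended, determines the letter. In total each level uses $O(d+k)=O(d)$ gates and three tests. □

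### 3.2 A vector field

The standard simulations of such a path use many copies of the circuit. Each copy of a test costs us $W$ rows, so we give a construction that uses only two.

Add a coordinate $0$ to the cube, and prepend to $\Pi$ the edge from $e_0$ to $0$. The field is defined on the box
$$\mathcal B=[-1,\tfrac12]\times[-1,2]^N .$$
For $w\in\mathcal B$, let $w'$ be $w$ with coordinate $0$ replaced by zero. Put $h=0.01$ and $\delta=10^{-4}$.

We use five piecewise linear functions, each interpolating the listed values and constant outside them. Let $\chi(0.1)=1$ and $\chi(0.2)=0$. Let $\theta(0.2)=0$ and $\theta(0.3)=1$. At the points $0,h,2h,3h$, let
$$\alpha=(1,0,-1,0),\qquad \beta=(0,1,0,0),\qquad \gamma=(0,0,0,1).$$

Call a vertex $u$ *inner* if it has both an incoming and an outgoing edge on the extended path. Let these edges be in coordinates $i$ and $j$ respectively. For each coordinate $l$, put $\mathbf e_l=(1-2u_l)e_l$ and $\xi_l=\langle w-u,\mathbf e_l\rangle$. With $\mu=\min(\xi_i,\xi_j)$, define
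$$\rho=\max\Big(|\mu|,\ \max_{l\ne i,j}|\xi_l|\Big),\qquad \tau=-\chi(\xi_j)\mathbf e_i+\chi(\xi_i)\mathbf e_j,$$
$$\nu=\mu\big(\chi(\xi_i)\mathbf e_i+\chi(\xi_j)\mathbf e_j\big)+\sum_{l\ne i,j}\xi_l\mathbf e_l .$$
These serve as the distance from the path, its direction, and the displacement from it. Note that $\langle\tau,\nu\rangle=0$. Let
$$G_u(w)=\alpha(\rho)\tau-\beta(\rho)\nu-(1-\gamma(\rho))e_0 ,$$
which vanishes for $\rho\ge3h$. If $u$ is not inner, let $G_u=0$.

Given $w$, obtain vertices $u$ and $\tilde u$ by rounding coordinates $1,\dots,N$ at the thresholds $0.4$ and $0.6$ respectively, and setting coordinate $0$ to zero. Let $\lambda$ be $50\min_{l\ge1}|w_l-0.4|-1$, truncated to $[0,1]$. Define $\tilde\lambda$ in the same way with $0.6$. The field is
$$g(w)=e_0-\theta(w_0)w'+\lambda\,G_u(w)+(1-\lambda)\tilde\lambda\,G_{\tilde u}(w).\tag{1}$$
Call $w$ *stationary* if, for each $l$, the coordinate $w_l$ is at the top of its range whenever $g_l(w)>\delta$, and at the bottom whenever $g_l(w)<-\delta$.

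**Lemma 2.** *Every stationary point is within $\ell_\infty$-distance $3h$ of the last edge of $\Pi$.*

*Proof.* Suppose that $w$ is stationary and farther than this from the last edge. We first show that
$$g(w)=e_0-\theta(w_0)w'+G_u(w).\tag{2}$$
This is clear if $G_u(w)=G_{\tilde u}(w)=0$. Otherwise $\rho<3h$ at one of the two vertices. Since rounding ensures $\xi_l\le0.6$ for all $l$, the point $w$ is within $3h$ of an edge of the path at that vertex. Thus every coordinate of $w$, except the one along this edge, is within $3h$ of $0$ or $1$. It follows that $\lambda=1$ or $\tilde\lambda=1$, so the two weights in (1) sum to $1$.

If $u=\tilde u$, this proves (2). If not, they are the two ends of the edge, and both are inner. At either end, $\tau$ is the direction of the edge, $\nu$ is the displacement of $w$ perpendicular to it, and $\rho=\|\nu\|_\infty$. Hence $G_u(w)=G_{\tilde u}(w)$, and (2) holds again.

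*Case 1: $u$ is not inner, or $\rho\ge3h$.* Then $g_0=1$, so $w_0=1/2$ and $g=e_0-w'$. Stationarity gives $\|w'\|_\infty\le\delta$. But then $u=0$, which is inner, and $\rho\le\delta$. This is a contradiction.

In the remaining cases $u$ is inner and $\rho<3h$, so
$$g=\alpha\tau-\beta\nu+\gamma e_0-\theta(w_0)w'.$$
The only face of $\mathcal B$ on which $w$ can lie is $w_0=1/2$.

*Case 2: $w_0\ge0.2$.* Then $u=0$ and $i=0$, so $\tau=-e_0$, $\nu=w'$ and $\rho=\|w'\|_\infty$. Therefore
$$g=(\gamma-\alpha)e_0-(\beta+\theta)w' .$$
If $\rho\le h/2$ then $g_0\le-1/2$, which is impossible. So $\rho>h/2$, and $(\beta+\theta)\rho\le\delta$ gives $\beta+\theta<1/2$. This forces $w_0<0.3$ and $\rho>3h/2$. But then $g_0=\gamma-\alpha\ge1/2$, which is again impossible.

*Case 3: $w_0<0.2$.* Now $\theta=0$ and $\|g\|_\infty\le\delta$. Since $\mu<0.1$, we have $\|\tau\|_\infty=1$, $\|\tau\|_1\le2$ and $\|\nu\|_\infty=\rho$.

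If $\rho\le2h$, then $g=\alpha\tau-\beta\nu$, and orthogonality gives $|\alpha|\le|\langle g,\tau\rangle|\le2\delta$. Hence $\rho\ge h/2$ and $\beta\ge1/2$, so $\|g\|_\infty\ge h/4-2\delta>\delta$.

If $\rho>2h$, then $g=-(1-\gamma)\tau+\gamma e_0$. Coordinate $0$ is never outgoing, so $\tau_0\le0$ and the two summands do not cancel. Thus $\|g\|_\infty\ge1/2$. Both alternatives are contradictions. □

### 3.3 From the field to a game

A *network* has variables $z_1,\dots,z_M\in[0,1]$, of two kinds. An *ordinary* variable $z_i$ comes with an affine function $F_i$ of $O(1)$ variables, whose coefficients are $O(1)$. A *test* variable comes with a test, applied to distinct variables. A vector $z$ is a *solution* if:

- each ordinary variable equals $1$ when $F_i(z)>M^{-2}$, and equals $0$ when $F_i(z)<-M^{-2}$;
- each test variable whose inputs all lie in $\{0,1\}$ equals the value of its test.

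**Lemma 3.** *Let $K_1$ be a sufficiently large constant, and let $M\ge K_1dD$. There is a network with $M$ variables, $6(D+1)$ of them tests, wired independently of the labeling, with the following property. For certain indices $o_1,\dots,o_d$, every solution has $z_{o_j}\ge0.6$ if $\ell(v^*)_j=1$, and $z_{o_j}\le0.4$ otherwise.*

*Proof.* Ordinary variables compute Boolean gates exactly on Boolean inputs. For instance, $F_i=z_a+z_b-3/2$ gives a conjunction. They also compare a variable with a constant, producing an exact bit unless the two are within $M^{-2}$.

If $F_i=H(z)-z_i$, then $z_i$ is within $M^{-2}$ of the truncation of $H(z)$ to $[0,1]$. We store numbers from a fixed bounded interval by affine rescaling. Sums, constant multiples, maxima of two numbers and fixed piecewise linear functions then cost $O(1)$ variables each, with error $O(M^{-2})$. A maximum or minimum of $O(N)$ numbers costs $O(N)$ variables and adds error $O(N/M^2)$. A product can be computed to within any prescribed constant $\delta'$ with $O(1)$ variables, using $4ab=(a+b)^2-(a-b)^2$ and a piecewise linear approximation of the square.

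The network stores a point $w\in\mathcal B$ in $N+1$ variables, mapping the range of each coordinate onto $[0,1]$. It computes $u$ and $\tilde u$ by comparisons, and feeds each to a copy of the circuit of Lemma 1. Every test receives private copies of its inputs.

The outputs of the circuit determine whether the vertex is inner, and give the indicator vectors of $i$ and $j$, where $i=0$ at the vertex $0$. If $I$ is the indicator of $i$, then $\xi_i=\max_l\min(\xi_l,4I_l-2)$. The quantities $\xi_j$ and $\rho$ are obtained similarly. So each coordinate of (1) is a formula of bounded depth in the operations above. Only $O(1)$ long maxima and minima occur, and all coordinates share them.

Consequently $O(N)=O(dD)$ variables compute a vector $\hat g$ with
$$\|\hat g-g(w)\|_\infty=O(\delta'+N/M^2).$$
This is at most $\delta/2$ for suitable $\delta'$ and $K_1$. If some coordinate of $w$ is within $0.01$ of a threshold, the corresponding copy of the circuit may produce arbitrary bounded values. Its weight in (1) is then zero, so the estimate still holds.

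Finally, give the variable that stores $w_l$ the function $\hat g_l$, and add dummy variables to reach $M$. In any solution $w$ is stationary. Let $z_{o_j}$ be the variable that stores coordinate $(j,1)$ of $A_D^0$. By Lemmas 1 and 2, it is within $0.01$ of $(1+\ell(v^*)_j)/3$. □

We can now define the game. Throughout, $M$ is larger than a suitable constant. The columns are the pairs $(j,b)\in[M]\times\{0,1\}$, and we write $Y_j=y_{j0}+y_{j1}$. The *violation* of a term $Q$ is
$$V_Q(y)=\sum_{\text{literals }[z_j=b]\text{ of }Q}y_{j,1-b}.$$
For each variable $i$ there is a *block* of rows, with the following payoffs against $y$.

| Row | Present for | Payoff |
|---|---|---|
| down | every variable | $-Y_i$ |
| guard | every variable | $-2Y_i+M^{-1}-M^{-3}$ |
| up | an ordinary variable | $-Y_i+M^{-5}F_i(My_{11},\dots,My_{M1})$ |
| term $Q$ | each term of a test variable | $-Y_i+M^{-5}-M^{-2}V_Q(y)$ |

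These payoffs are affine in $y$, so they define a matrix $R$. Let $X_{j1}$ be the probability that $x$ puts on the up or term rows of block $j$. Let $X_{j0}$ be the probability on its other two rows, and put $X_j=X_{j0}+X_{j1}$. Column $(j,b)$ earns
$$X_j+M^{-5}X_{jb}.$$
This defines a matrix $C$ that does not depend on the labeling. All entries lie in $[-2,2]$, and we will halve them at the end.

Write $\phi_j(y)=y_{o_j1}-y_{o_j0}$.

**Lemma 4.** *If $(x,y)$ is an $(M^{-16}/81)$-Nash equilibrium, then $\phi_j(y)\ge\frac1{10M}$ when $\ell(v^*)_j=1$, and $\phi_j(y)\le-\frac1{10M}$ otherwise.*

*Proof.* Put $\eta=M^{-8}/9$. Each player has mass at most $\eta$ on strategies with gap above $\eta$. Move this mass to a best response. Every payoff changes by at most $4\eta$, so every strategy now played has gap at most $9\eta=M^{-8}$. We work with the modified pair.

Let $Y_i$ be the smallest of the $Y_j$. Every row of block $j$ other than the guard earns at most $-Y_j+O(M^{-4})$. Suppose that $Y_j-Y_i$ exceeds a suitable constant times $M^{-4}$. Then each row of block $j$ loses by more than $M^{-8}$ to the down row or the guard of block $i$, so $X_j=0$. Both columns $(j,b)$ then have gap at least $1/M$, so $Y_j=0$, which is absurd. Hence
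$$Y_j=1/M\pm O(M^{-4})\quad\text{for all }j .$$
It follows that no guard is played. Also, for each $j$ some column $(j,b)$ is played, which gives $X_j\ge1/(2M)$.

Put $z_j=y_{j1}/Y_j$, so that $My_{j1}=z_j\pm O(M^{-3})$. If $X_{j0}=0$, then column $(j,1)$ beats $(j,0)$ by at least $M^{-6}/2$, and so $z_j=1$. Likewise $X_{j1}=0$ implies $z_j=0$.

For an ordinary variable with $F_j(z)>M^{-2}$, the up row beats the down row by at least $M^{-7}/2$. Thus $X_{j0}=0$ and $z_j=1$. The case $F_j(z)<-M^{-2}$ is symmetric.

Now take a test variable with Boolean inputs. A satisfied term has $V_Q=0$ and beats the down row by $M^{-5}$, so $z_j=1$. If no term is satisfied, then every term has $V_Q\ge1/(2M)$ and loses to the down row by at least $M^{-3}/2-M^{-5}$, so $z_j=0$.

Thus $z$ is a solution. The claim follows from Lemma 3, because $\phi_j=Y_{o_j}(2z_{o_j}-1)$ and the modification changed $\phi_j$ by at most $2\eta$. □

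### 3.4 The environment

Apart from its $k$ name literals, a term has at most three *groups* of $d$ literals, one for each remaining argument of its test. Each group involves the label $\ell$ of one node, and contributes $\sum_{j=1}^d y_{\pi(j,\ell_j)}$ to $V_Q$. Here $\pi$ maps $[d]\times\{0,1\}$ to columns, and depends only on the test variable and the argument. We call these maps *slots*. There are at most $14(D+1)$ of them.

Given a query $(x,y)$, define its balanced version by $\hat y_{jb}=y_{jb}/(MY_j)$, or $\hat y_{jb}=1/(2M)$ if $Y_j=0$. For a slot $\pi$ and a string $\ell\in\{0,1\}^d$, put
$$\mathrm{cor}_\pi(\ell,y)=M\sum_{j=1}^d(-1)^{\ell_j}\big(\hat y_{\pi(j,0)}-\hat y_{\pi(j,1)}\big).$$
Then
$$\sum_j\hat y_{\pi(j,\ell_j)}=\frac12\sum_{j,b}\hat y_{\pi(j,b)}+\frac{\mathrm{cor}_\pi(\ell,y)}{2M}.\tag{3}$$
For the slot of a key, the first summand on the right equals $d/(2M)$.

The query *hits* a node $v$ if $|\mathrm{cor}_\pi(\ell(v),y)|>\kappa d/10$ for some slot $\pi$. For fixed $y$ and $\pi$, Hoeffding's inequality shows that this inequality holds for at most a fraction
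$$2e^{-\kappa^2d/200}\tag{4}$$
of all strings. The query *opens* $v$ if it hits all parents of $v$, so nodes of level $0$ are always opened. A term is *locked* if the node of one of its key groups is not hit.

The environment reports all payoffs exactly, except those of locked terms. For a locked term $Q$ it replaces $V_Q(y)$ by $V_Q(\hat y)$, and then deletes the correlation summand of (3) from every group whose node is not hit.

**Lemma 5.** *Suppose that $\kappa\ge20/M$. Then every locked term has gap at least $M^{-3}/3$, and its report is in error by at most $\kappa$ times its gap.*

*Proof.* Let $E=\max(0,\;M^{-1}-\min_jY_j-M^{-3})$. Considering the down row and the guard of the block with the smallest $Y_j$, we see that the best payoff is at least $-\min_jY_j+E$. Moreover,
$$|V_Q(y)-V_Q(\hat y)|\le\|y-\hat y\|_1=\sum_j|Y_j-M^{-1}|\le2ME+2M^{-2}.$$
A locked term has $V_Q(\hat y)\ge0.45\,d/M$ by (3). Its gap is therefore at least
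$$E+0.45\,dM^{-3}-2E/M-2M^{-4}-M^{-5}\ \ge\ E/2+dM^{-3}/3 .$$
At most three summands are deleted, each of magnitude at most $\kappa d/(20M)$. So the error is at most
$$0.15\,\kappa dM^{-3}+2E/M+2M^{-4}\ \le\ \kappa\,(E/10+dM^{-3}/4).\qquad\square$$

We will take $M\le m/6$. Locked terms are then never competitive, even after the payoffs are halved. The report for a locked term involves only labels of hit nodes. The whole row of an unlocked term involves only labels of nodes that are hit or opened. This gives the one property of the environment that we need:

$(*)$ *The feedback is determined by the query, the set of nodes it hits, and the labels of the nodes it hits or opens.*

### 3.5 Memory and pebbles

Fix a deterministic algorithm with memory $S'$, and run it for $T'$ rounds. For $0\le t<T'$, let $P_t$ be the set of nodes that are hit in some round $t'\in(t,T']$ without being opened in any round strictly between $t$ and $t'$. Informally, these are the nodes that the algorithm remembers at time $t$.

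**Lemma 6.** *Suppose that there are at most $n$ nodes and at most $n$ slots. For every $t$ and every integer $q\ge1$,*
$$\Pr\big[|P_t|\ge q\big]\le2^{S'}\big(2n^2T'e^{-\kappa^2d/200}\big)^q .$$
*For $t=0$ the factor $2^{S'}$ may be omitted.*

*Proof.* Given a labeling with $|P_t|\ge q$, choose $U\subseteq P_t$ of size $q$. We describe the labeling by:

1. the state after round $t$, which is unnecessary if $t=0$;
2. the nodes of $U$, each with the first round after $t$ in which it is hit and a slot through which this happens;
3. the labels of all nodes outside $U$;
4. for each $v\in U$, the rank of $\ell(v)$ among the strings that satisfy the hitting inequality for that round and slot.

To decode, simulate the algorithm from round $t+1$. In each round, compute the query, and use item 4 to recover the labels of the nodes of $U$ first hit in that round. A node of $U$ whose label is still unknown is first hit later. So it is not hit in this round, and since it lies in $P_t$, it is not opened either. We therefore know which nodes are hit, and the labels of all nodes that are hit or opened. By $(*)$ we can compute the feedback and continue. Eventually all labels are recovered.

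There are at most $2^{S'}(n^2T')^q$ choices for items 1 and 2. By (4), each rank in item 4 is at most $2^d\cdot2e^{-\kappa^2d/200}$. Dividing the number of descriptions by the number of labelings gives the bound. □

**Lemma 7.** *Suppose that $D\ge k$, that $P_0=\emptyset$, and that $|P_t|<W/16$ for all $t<T'$. If $v^*$ is hit during the run, then $T'\ge2^{\lfloor D/k\rfloor-1}$.*

*Proof.* We use two consequences of the definition of $P_t$. First, every node hit in round $t+1$ lies in $P_t$, so each round hits fewer than $W/16$ nodes. Second, if a node outside $P_t$ is hit during an interval $(t,t']$, then its parents are also hit during that interval.

Call an interval of rounds *$r$-rich* if at least $W/8$ distinct nodes of level $r$ are hit during it. We claim that, for $r\ge k$, every $r$-rich interval $(t,t']$ contains two disjoint $(r-k)$-rich intervals.

Choose uniformly a node of level $r$ that is hit during the interval, and move $k$ times to a random parent. Every node below level $D$ has exactly two children, so this walk visits any given node with probability at most $8/W$. It therefore avoids $P_t$ with probability greater than $1/2$. When it does, all its nodes are hit during the interval. The walk replaces all $k$ letters of the name, so its endpoint is uniform on level $r-k$. Thus more than $W/2$ nodes of that level are hit.

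The shortest $(r-k)$-rich initial part of the interval hits fewer than $W/8+W/16$ of these nodes. The remaining part is therefore $(r-k)$-rich as well, which proves the claim.

Since $P_0$ is empty, all ancestors of $v^*$ are hit, and the whole run is $(D-k)$-rich. Applying the claim $\lfloor D/k\rfloor-1$ times gives $2^{\lfloor D/k\rfloor-1}$ disjoint nonempty intervals. □

*Proof of Theorem 1.* For a small constant $c_1>0$, set
$$M=\lfloor m/6\rfloor,\qquad D=\lfloor c_1\Lambda\rfloor,\qquad d=\lfloor M/(K_1D)\rfloor,$$
and let $W=2^k$ be the largest power of two not exceeding $n/(12(D+1))$. We choose $c_1$ after $K_1$, and $K$ after $c_1$.

Since $S\ge n$, we have $K\log n\le\Lambda\le\kappa\sqrt m$. For large $K$, this makes $M$ large and gives $\kappa\ge20/M$ and $D\ge\log n\ge k$. Also $d=\Omega(m/(c_1\Lambda))$ and $W=\Omega(n/(c_1\Lambda))$. So for small enough $c_1$,
$$\kappa^2d\ge10^3\Lambda,\qquad \kappa^2dW\ge10^5S,\qquad 4\le k\le d.\tag{5}$$

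There are at most $n$ nodes and at most $n$ slots. The game has $2M\le m$ columns and at most $3M+6(D+1)W\le n$ rows. We halve its payoffs and reports, and duplicate strategies to make it exactly $n\times m$. Duplicates receive the same report, and we merge them in the analysis. By Lemma 5 the environment is $\kappa$-accurate. Since $2m^{-16}\le M^{-16}/81$, Lemma 4 applies to every $m^{-16}$-Nash equilibrium of the resulting game.

Put $c=c_1/4$ and $T=\lfloor2^{c\Lambda/\log n}\rfloor$. By averaging, it suffices to consider a deterministic algorithm $\mathcal A$. We build a second algorithm $\mathcal A'$ that simulates it. This algorithm also stores the $d$ numbers $\phi_j(y_t)$, rounded to the nearest multiple of $1/(10M)$, and their running sums. These take $O(d\log(MT))=O(dD)=O(M/K_1)$ bits, so memory $S'=2S$ is enough.

After each round of $\mathcal A$, the signs of the stored numbers give one guess for $\ell(v^*)$, and the signs of the sums give another. The algorithm $\mathcal A'$ spends one extra round on each guess. In that round it queries a $y$ with all $Y_j=1/M$ that spells the guess in the input variables of a fixed key. A correct guess has correlation of magnitude $d$, and so hits $v^*$.

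By Lemma 4 and the linearity of $\phi_j$, if $(x_t,y_t)$ or $(\bar x_t,\bar y_t)$ is an $m^{-16}$-Nash equilibrium for some $t\le T$, then $\mathcal A'$ hits $v^*$ within $T'=3T$ rounds.

For large $K$ we have $T'<2^{\lfloor D/k\rfloor-1}$. By Lemma 7, such a hit requires that $P_0\neq\emptyset$, or that $|P_t|\ge W/16$ for some $t$. We also have $T'\le 2^\Lambda$ and $2n^2T'\le2^{2\Lambda}\le e^{\kappa^2d/400}$. By Lemma 6 and (5), the probability of a hit is at most
$$e^{-\kappa^2d/400}+T'\,2^{2S}e^{-\kappa^2dW/6400}\ \le\ e^{-2\Lambda}+2^{\Lambda+2S}e^{-15S}\ \le\ 2^{-\Lambda},$$
where the last step uses $\Lambda\le S$. ■

## 4 Best Response Setting

In this setting the feedback contains no errors, and is determined by the game. It is part of the feedback of every $\frac12$-accurate environment, so Theorem 1 with $\kappa=1/2$ gives the following.

**Theorem 2.** *There are constants $c',K'>0$ such that, whenever $n\le S\le n^2/(K'\log^2n)$, there is a distribution over $n\times n$ games with the following property. In the best response setting, with probability $1-o(1)$, every algorithm with memory $S$ needs more than $2^{c'n/(\sqrt S\log n)}$ rounds before its private or cumulative distributions form an $n^{-16}$-Nash equilibrium.*

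Together with Proposition 1, this locates the memory needed for polynomially many rounds between $n^2/\log^5n$ and $O(n^2\log n)$.

As an example, consider double oracle methods that keep a population of strategies, storing their payoffs to $O(\log n)$ bits. A method that never discards a strategy finishes in $2n$ rounds. A method whose memory is a population of $n^{1-\zeta}$ strategies, for a constant $\zeta\in(0,1)$, needs $\exp(\tilde\Omega(n^{\zeta/2}))$ rounds. This holds however it chooses its queries and whichever strategies it discards.

## 5 Exact Payoff Setting

We do not prove a lower bound for $\kappa=0$. The next observation shows what such a bound would entail.

**Proposition 2.** *If $\mathrm L=\mathrm{NP}$, then in the exact payoff setting an algorithm with memory $O(n\log(n/\epsilon))$ finds an $\epsilon$-Nash equilibrium of every game in $\mathrm{poly}(n,\log(1/\epsilon))$ rounds.*

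*Proof.* Round the entries to within $\epsilon/4$. The rounded game has an $(\epsilon/2)$-Nash equilibrium that can be written with $O(n\log(n/\epsilon))$ bits, obtained by rounding an exact equilibrium. Any such pair is an $\epsilon$-Nash equilibrium of the original game.

Deciding whether a given string is a prefix of such a description is in NP, and hence by assumption in L. The algorithm stores a prefix and extends it one bit at a time, by simulating the logarithmic-space machine. Whenever the machine needs an entry of the game, the algorithm queries the corresponding pure profile and rounds the reported payoff. □

## 6 Conclusions and Open Problems

We have proved the conjecture of [9] in a precise form. If payoffs carry an arbitrarily small constant relative error, or if only nearly best responses are observed, then no update rule can efficiently find Nash equilibria with substantially less memory than the game occupies. The version with exact payoff vectors remains open, and proving it would separate L from NP.

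Several questions seem more approachable. With near-linear memory our bound is $\exp(\tilde\Omega(\sqrt n))$, while exhaustive search takes $\exp(\tilde O(n))$ rounds. The square root arises because the labels, each of length $d$, and the $D$ levels share the coordinates of one mixed strategy, so closing this gap may require a different construction. We have not optimized the accuracy $m^{-16}$, and it would be interesting to know whether a quasi-polynomial bound holds at constant accuracy. Finally, Shapley's game has a unique equilibrium, whereas we show only that all equilibria of our games encode the same label. We do not know whether the lower bound persists for games with a unique equilibrium.
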